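# Empirical Minimization Attains the Single-Distribution Rate in Group DRO for Every Learnable Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

Group distributionally robust optimization (GDRO) minimizes the largest of $m$ risks. For convex Lipschitz losses, sampling the groups in parallel makes it almost as fast as learning one distribution. We show that this is a consequence of learnability alone. Suppose that the loss is bounded and that some rule learns a single distribution at rate $\varepsilon(n)$. With $n$ samples per group, our algorithm has error
$$O\Big(\varepsilon(n)+\sqrt{\log(m/\delta)/n}+L/n\Big),$$
where $L$ is the metric entropy of the model class and the constant is universal. The first two terms are necessary. The algorithm solves only empirical minimax problems, and it knows neither the rule nor its rate.

Two findings lead to this result. First, in every learnable problem, every empirical risk minimizer has expected excess risk $O(\varepsilon(n)+L/n)$, a phenomenon previously established for stochastic convex optimization. Second, the same statement fails for empirical GDRO with two groups, but its overfitting can always be cancelled by mixing in a second model. Under flexible sample queries with budgets $r_1,r_2,\dots$, we obtain an anytime guarantee with $n=\lfloor\sum_{j\le t}r_j/m\rfloor$. We also treat convex uncertainty sets, minimax regret optimization, and classes of infinite entropy.

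## 1 Introduction

A model with small average risk can still serve some subpopulations badly. GDRO (Sagawa et al., 2020) guards against this by solving
$$\min_{w\in\mathcal W}\ \max_{i\in[m]}\ \big\{R_i(w)=\mathbb E_{z\sim P_i}[\ell(w;z)]\big\}.$$

Bai et al. (2025) study this problem under *flexible sample queries* (FSQ). In round $t$ the environment announces a budget $r_t\in[m]$, which may depend on the past, and the learner samples $r_t$ groups. For convex risks with bounded gradients, they obtain the error $O\big(\frac1t\sqrt{\sum_{j\le t}(m/r_j)\log m}\big)$. With full budgets this is $O(\sqrt{\log m/t})$, so robustness to many groups takes hardly more rounds than ordinary learning.

We ask whether this holds for every learning problem. Suppose that one distribution can be learned at rate $\sqrt{d/n}$, and let $L=\ln|\mathcal W|$. Existing approaches do not transfer this rate to GDRO:

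1. No-regret dynamics (Nemirovski et al., 2009; Haghtalab et al., 2022; Bai et al., 2025) pay the adversarial online rate, which can be $\sqrt{L/n}$ with $L\gg d$.
2. Methods based on uniform convergence (Zhang et al., 2024; Peng, 2024) pay the uniform deviation of the class, which can also be $\sqrt{L/n}$.
3. Training on fresh data at each multiplicative-weights step (Chen et al., 2017; Awasthi et al., 2023) works with any learner, but gives only $(d\log m/n)^{1/4}$.

For example, let a sample be $(x,z^0,z^1)$. A model consists of a threshold $g$ from a grid of $2^p$ values and a vector $w$ in the unit ball of $\mathbb R^p$. Its loss is $\ell_0(w;z^{g(x)})$, where $\ell_0$ is bounded, convex and Lipschitz. To learn at rate $O(\sqrt{\log n/n})$, keep one threshold per labeling of a first batch, run SGD for each, and validate. The first two approaches give $\sqrt{p/n}$ here. Our theorem gives $O(\sqrt{\log(mn)/n}+p\log n/n)$.

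We make the following contributions.

1. We develop **Halve-GDRO**. It repeatedly solves an empirical GDRO problem and commits half of the remaining probability mass to the solution. Its error is $O(\varepsilon(n)+\sqrt{\log(m/\delta)/n}+L/n)$, with no factor depending on $m$ or $L$ in front of $\varepsilon(n)$ (Theorem 3.5).
2. We show that the correction is needed. With two groups, every solution of plain empirical GDRO can have error of order $\sqrt{L/n}$ (Proposition 4.1).
3. We derive a version without any entropy assumption, an anytime FSQ guarantee, and a guarantee for minimax regret optimization, which Bai et al. list as future work (Theorem 3.6 and Corollaries 3.7 and 3.8).
4. As a by-product, empirical risk minimization (ERM) matches the rate of any learner up to a constant factor and an additive $L/n$, for every bounded loss (Theorem 3.2).

**Related Work.** Shalev-Shwartz et al. (2010) showed that learnability implies neither uniform convergence nor the success of ERM. For stochastic convex optimization in dimension $p$, Feldman (2016) proved that uniform convergence needs $\Omega(p/\epsilon^2)$ samples and that ERM can need $\Omega(p/\epsilon)$. Carmon, Livni and Yehudayoff (2024) proved that $\tilde O(p/\epsilon+1/\epsilon^2)$ samples suffice for ERM. Their theorem is the closest predecessor of Theorem 3.2. Appendix A credits the techniques that we build on.

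## 2 Preliminaries and Repair Formulation

A *randomized model* $\mu$ is a distribution on $\mathcal W$, with $\ell(\mu;z)=\mathbb E_{w\sim\mu}\ell(w;z)$. If $\mathcal W$ and the risks are convex, $\mu$ can be replaced by its mean. We adopt the usual measurability conventions. For a finite signed measure $\nu$ and a distribution $\rho$, write
$$\nu[\mu]=\int\ell(\mu;z)\,\nu(dz),\qquad V(\nu)=\inf_{w\in\mathcal W}\nu[w],\qquad e_\rho(\mu)=\rho[\mu]-V(\rho)\ge0 .$$

**Assumption 2.1.** $0\le\ell(w;z)\le1$ for all $w$ and $z$.

**Assumption 2.2.** There is a possibly randomized rule $A$, with values in $\mathcal W$, such that for every distribution $\rho$ and every integer $k\ge0$,
$$\mathbb E_{z_1,\dots,z_k\sim\rho}\ e_\rho\big(A(z_1,\dots,z_k)\big)\le\varepsilon(k+1).$$
Here $\varepsilon:(0,\infty)\to[0,\infty)$ is nonincreasing and $\sqrt x\,\varepsilon(x)$ is nondecreasing.

Both assumptions hold throughout. The regularity condition means that
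$$\varepsilon(ax)\le\max\{1,a^{-1/2}\}\,\varepsilon(x).\tag{1}$$
It allows all rates $(d/x)^\alpha$ with $0<\alpha\le1/2$. It also excludes no learnable problem. If $A$ has worst-case excess risk $\epsilon_k\to0$, then $\varepsilon(x)=\sup_k\epsilon_k\min\{1,\sqrt{(k+1)/x}\}$ qualifies and tends to zero.

Let $m\ge2$, $R(\mu)=(R_i(\mu))_{i\in[m]}$ and $P_q=\sum_iq_iP_i$. For a nonempty closed convex set $Q\subseteq\Delta_m$ and an offset $b\in\mathbb R^m$, define
$$\Psi(y)=\max_{q\in Q}\langle q,b+y\rangle,\qquad v=\inf_\mu\Psi(R(\mu)),\qquad \mathrm{err}(\mu)=\Psi(R(\mu))-v.\tag{2}$$
GDRO is the case $Q=\Delta_m$ and $b=0$. The benchmark $v$ is at most the value of the best deterministic model. The function $\Psi$ is monotone and $1$-Lipschitz in $\|\cdot\|_\infty$.

**Error Decomposition via Repair.** The minimax theorem, applied to the closed convex hull of the risk vectors in $[0,1]^m$, gives $v=\max_{q\in Q}\{\langle q,b\rangle+V(P_q)\}$. The suboptimality of $q\in Q$ is therefore
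$$D(q)=v-\langle q,b\rangle-V(P_q)\ge0 .$$
The *repair cost* of $\mu$ is twice the error that remains when $\mu$ is mixed equally with the best possible partner:
$$\mathcal E(\mu)=2\Big(\inf_{\mu'}\Psi\big(\tfrac12R(\mu)+\tfrac12R(\mu')\big)-v\Big)\ge0.\tag{3}$$
A second application of the minimax theorem gives
$$\mathcal E(\mu)=\max_{q\in Q}\big\{\langle q,b+R(\mu)\rangle-v-D(q)\big\}=\max_{q\in Q}\big\{e_{P_q}(\mu)-2D(q)\big\}.\tag{4}$$

**Remark:** The error requires $\mu$ to do well against every $q$. The repair cost forgives an excess of $D(q)$ against $q$. We will show that this allowance covers the overfitting of empirical GDRO.

## 3 Halve-GDRO for GDRO with FSQ

The construction has three components: (i) a deviation bound that follows from learnability, (ii) a bound on the repair cost of empirical solutions, and (iii) a halving scheme that turns small repair cost into small error. Proofs are in Appendix D.

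### 3.1 Relative deviations from learnability

Learnability does not bound uniform deviations. It does bound them once a small multiple of the excess risk is subtracted.

**Lemma 3.1.** Let $z_1,\dots,z_N$ be independent with laws $\rho_1,\dots,\rho_N$. Suppose that $\sum_j\rho_j\le M\rho$ for a distribution $\rho$ and some $M>0$. Put $X_j(\mu)=\rho_j[\mu]-\ell(\mu;z_j)$. For every fixed finite set $\mathcal H$ of randomized models and every $\theta\in(0,1]$,
$$\mathbb E\max_{\mu\in\mathcal H}\Big\{\sum_{j=1}^NX_j(\mu)-\theta M e_\rho(\mu)\Big\}\le18\,\theta M\varepsilon(\theta^2M)+\frac{6\ln|\mathcal H|}{\theta}.$$

The proof first shows that the empirical optimal *value* converges at the learning rate. This controls deviations by the full excess risk, which is too weak to say anything about ERM. We therefore apply it to a sparser and noisier sample, and compare the two samples through a soft maximum. The entropy enters only as the error of the soft maximum, so it appears without a square root.

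**Theorem 3.2.** Let $\mathcal W$ be finite, let $L=\ln|\mathcal W|$, and let $\hat w$ be any empirical risk minimizer on $n$ samples from $\rho$. Then
$$\mathbb E\,e_\rho(\hat w)\le36\,\varepsilon(n)+\frac{24L}{n}.$$
With probability at least $1-\delta$, $e_\rho(\hat w)$ exceeds the right side by at most $\sqrt{8\ln(2/\delta)/n}$.

**Remark:** Suppose that $\mathcal W$ is infinite, but a finite subset $\mathcal H$ approximates every $\ell(w;\cdot)$ uniformly within $1/n$. Then $\mathcal H$ is learnable at rate $\varepsilon+1/n$, and rounding to $\mathcal H$ changes every true or empirical risk by at most $1/n$. Our results for finite classes therefore hold with $L=\ln|\mathcal H|$, up to an additive $O(1/n)$. A loss that is Lipschitz in $p$ bounded parameters has $L=O(p\log n)$. This recovers the bound $\tilde O(p/\epsilon+1/\epsilon^2)$ for convex problems, with convexity used only to verify Assumption 2.2.

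### 3.2 The repair cost of empirical GDRO

Let $z_{ij}$, $j\in[n]$, be independent samples from each $P_i$, and let $\hat R(\mu)$ be the vector of empirical risks. To handle infinite classes later, we let the candidate models depend on a small part of the data.

**Definition 3.3.** A finite family $\{\mu_\phi\}$ of data-dependent randomized models is *$k$-local* if $\mu_\phi=\mathbb E_J[\mu_\phi^J]$, where:

- $J$ is a random list of at most $k$ indices per group, independent of the data and common to all $\phi$;
- $\mu^J_\phi$ is determined by $J$ and the samples that it indexes.

A fixed family is $0$-local.

**Lemma 3.4.** Fix $\Psi$ before the samples are drawn, and let $l_0=\lceil\log_2(mn)\rceil$. Consider a $k$-local family with at most $e^L$ members, where $4kl_0\le n$. With probability at least $1-\delta$, every $\mu$ in its convex hull satisfies
$$\mathcal E(\mu)\le2\big(\Psi(\hat R(\mu))-v\big)+2\Gamma,$$
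where
$$\Gamma=44\,\varepsilon(n)+\frac{145L}{n}+\frac{7kl_0}{n}\,\varepsilon(k+1)+\frac{4+\sqrt{2\ln(4m/\delta)}}{\sqrt n}.$$

**Remark:** The difficulty is that the maximizer $q$ in (4) depends on the data, and a union bound over the simplex would cost at least $\sqrt{m/n}$. We instead expand the coordinates of $q$ in binary. For each digit, we apply Lemma 3.1 at the best mixture that dominates this digit. That mixture is determined by a set of groups, and its suboptimality is at most $D(q)$.

### 3.3 The halving scheme and Halve-GDRO

Lemma 3.4 makes it safe to commit half of the output to an empirical solution. Finding its partner is again a problem of the form (2), with a new offset that fresh samples can estimate. We can therefore recurse.

> **Algorithm 1: Halve-GDRO**
>
> **Input:** $n\ge16$ samples per group, and a candidate family $\mathcal H_s$ for each stage.
>
> Set $S=\lceil\frac12\log_2n\rceil$ and $c_0=0\in\mathbb R^m$. For $s=1,\dots,S$:
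>
> 1. Set aside two unused batches, each with $n_s=\lfloor2^{-s/2}n/5\rfloor$ samples per group. Denote their empirical risk vectors by $\hat R^s$ and $\tilde R^s$.
> 2. Define $\Psi_s(y)=2^{s-1}\Psi(c_{s-1}+2^{1-s}y)$.
> 3. Using only $\Psi_s$ and the first batch, find $\mu_s$ that minimizes $\Psi_s(\hat R^s(\mu))$ over $\mathrm{conv}(\mathcal H_s)$ to within $n_s^{-1/2}$.
> 4. Set $c_s=c_{s-1}+2^{-s}\tilde R^s(\mu_s)$.
>
> **Output:** $\bar\mu=\sum_{s=1}^S2^{-s}\mu_s+2^{-S}\mu_S$.

The batches fit because $\sum_s2n_s\le n$. From now on, $O(\cdot)$ hides only universal constants.

**Theorem 3.5.** Let $\mathcal W$ be finite, let $L=\ln|\mathcal W|$, and take $\mathcal H_s=\mathcal W$. With probability at least $1-\delta$,
$$\mathrm{err}(\bar\mu)=O\left(\varepsilon(n)+\sqrt{\frac{\ln(m/\delta)}{n}}+\frac Ln\right).$$

**Remark:** The algorithm does not use $A$, $\varepsilon$ or $\delta$. The bound therefore holds for the best rate that the problem admits.

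For an arbitrary class, we build the candidates from $A$. Given a batch and a vector $\kappa\in\mathbb Z_{\ge0}^m$, draw $\kappa_i$ points with replacement from the samples of each group $i$, shuffle them, and run $A$. Let $\mu_\kappa$ be the law of the output given the batch.

**Theorem 3.6.** Let $\mathcal W$ be arbitrary, and fix an integer $0\le k\le n/(40\lceil\log_2(mn)\rceil)$. Take $\mathcal H_s=\{\mu_\kappa:\sum_i\kappa_i=\lfloor2^{-s/2}k\rfloor\}$, built from the first batch of stage $s$. With probability at least $1-\delta$,
$$\mathrm{err}(\bar\mu)=O\left(\varepsilon(k+1)+\sqrt{\frac{\ln(m/\delta)}{n}}+\frac{\min\{m\ln(k+1),\,k\ln m\}}{n}\right).$$

**Remark:** Let $\varepsilon(x)=\sqrt{d/x}$ with $1\le d\le n$. The best $k$ gives
$$\min\big\{\sqrt{d/n}+m/n,\ (d/n)^{1/3}\big\}$$
up to logarithms in $m$, $n$ and $1/\delta$. The second expression improves the exponent $1/4$ of the fresh-data method without any polynomial dependence on $m$.

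Under FSQ, we query the groups in a fixed cyclic order, taking the next $r_t$ groups in round $t$. Each group then has at least $N_t=\lfloor\sum_{j\le t}r_j/m\rfloor$ samples. Whenever $N_t$ reaches a power of two that is at least $16$, we rerun Algorithm 1 from scratch with $n=N_t$. Let $\bar\mu_t$ be the latest output.

**Corollary 3.7.** In the setting of Theorem 3.5, and for any adaptive budgets, the following holds with probability at least $1-\delta$ for all $t$ with $N_t\ge16$:
$$\mathrm{err}(\bar\mu_t)=O\left(\varepsilon(N_t)+\sqrt{\frac{\ln(m\ln(N_t)/\delta)}{N_t}}+\frac L{N_t}\right).$$

**Remark:** Cauchy–Schwarz gives $m/\sum_jr_j\le t^{-2}\sum_jm/r_j$. Hence, for every problem learnable at rate $n^{-1/2}$, the leading term depends on $m$, $t$ and the budgets at least as well as the time-uniform bound of Bai et al. (2025).

**Corollary 3.8.** With $2n$ samples per group, Theorems 3.5 and 3.6 also hold for the minimax regret objective $\max_i\{R_i(\mu)-V(P_i)\}$ of Agarwal and Zhang (2022), whose offsets are unknown.

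## 4 Lower Bounds

Theorem 3.2 does not extend to plain empirical GDRO, whatever the tie-breaking rule.

**Proposition 4.1.** Let $K\ge16$ and $n\ge\ln K$. There is a problem with $K+1$ models, two groups and $\varepsilon\equiv1/n$ with the following property. With probability at least $1-1/e$, every randomized minimizer of $\max_i\hat R_i$ has error at least $\frac14\sqrt{\ln K/n}-\frac1n$.

On this problem Halve-GDRO has error $O(n^{-1/2}+\ln K/n)$ at constant confidence. Next, the first two terms of Theorem 3.5 are needed by every algorithm.

**Proposition 4.2.** Consider GDRO with $n$ samples per group.

1. For any problem with a point $z_0$ such that $\ell(\cdot;z_0)\equiv0$, the minimax expected error is at least the minimax excess risk of learning one distribution from $n$ samples.
2. For even $m$ and $n\ge\ln(1+m/8)$, there is a problem with two models on which every algorithm, for some choice of groups, has error at least $\frac18\sqrt{\ln(1+m/8)/n}$ with probability at least $1/4$.

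## 5 Conclusion and future work

Up to a term of order $L/n$, any rate at which one distribution can be learned is also the rate of ERM. After the halving correction, it is also the rate of GDRO with $n$ samples per group, plus $\sqrt{\log m/n}$. Two questions remain open. Can the last term of Theorem 3.6 be removed? Can adaptive sampling, with at most one sample per group per round, achieve roughly $\varepsilon(t)+\sqrt{m/(rt)}$ for every learnable loss and every fixed budget $r$?

## A Related Work

**Empirical minimization.** Shalev-Shwartz et al. (2010) proved that learnability forces the empirical optimal value to converge, by running the learner on a resample. They resample so few points that repeats are unlikely, which slows the rate polynomially. Lemma D.2 builds on their idea and uses a recursion to preserve the rate. Carmon et al. (2024) split a convex loss into a linear part and a nonnegative remainder. Lemma 3.1 replaces that splitting for general losses.

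**Techniques.** Subtracting the excess risk from an empirical process is in the spirit of offset complexities (Liang et al., 2015). Replacing summands one at a time inside a soft maximum follows Chatterjee (2005), and the multiplicative control of its Hessian follows Bach (2010). The candidates of Theorem 3.6 are bagged predictors (Breiman, 1996), analyzed by conditioning as in sample compression (Littlestone and Warmuth, 1986). Re-solving on a geometrically shrinking remainder resembles re-solving schedules in revenue management (Jasin and Kumar, 2012).

## B Limitations

Our sampling order is not adaptive. When $r_t\ll m$, the constant $d$ in $\varepsilon(x)=\sqrt{d/x}$ multiplies $m$. Adaptive methods make these two costs additive for convex problems and for classes with uniform convergence, and they remain better in that regime.

We bound the primal error, whereas Bai et al. (2025) bound the duality gap. Assumption 2.2 concerns all distributions, including empirical ones, and requires outputs in $\mathcal W$.

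## C Computational cost of Halve-GDRO

Consider Theorem 3.5 with $Q=\Delta_m$. Any offset more than $1$ below the largest can be raised to that level without changing $\Psi_s$ on $[0,1]^m$. Stage $s$ is then a zero-sum game whose payoffs have range at most $2$. Multiplicative weights against best responses (Freund and Schapire, 1999) solves it with $O(n_s\log m)$ calls to a weighted ERM oracle, so the total is $O(n\log m)$ calls. We make no running-time claim for Theorem 3.6.

## D Analysis

### D.1 Supporting Lemmas

**Lemma D.1** (McDiarmid, 1989). Let $\Xi$ be a function of $N$ independent variables that changes by at most $1$ when one variable changes. Then $\mathbb Ee^{\lambda(\Xi-\mathbb E\Xi)}\le e^{\lambda^2N/8}$ for all real $\lambda$. In particular, $\Xi\le\mathbb E\Xi+\sqrt{N\ln(1/\delta)/2}$ with probability at least $1-\delta$.

**Lemma D.2.** Let $\rho$ be a distribution and let $M>0$.

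(a) If $\Pi$ is a Poisson process with intensity $\nu\le M\rho$, then
$$\mathbb E\sup_w\big\{(\nu-\Pi)[w]-Me_\rho(w)\big\}\le7M\varepsilon(M).$$

(b) If $\sum_ik_iP_i\le M\rho$ and the $z_{ij}\sim P_i$ are independent, then
$$\mathbb E\sup_w\Big\{\sum_i\sum_{j\le k_i}\big(R_i(w)-\ell(w;z_{ij})\big)-Me_\rho(w)\Big\}\le7M\varepsilon(M)+\sum_i\sqrt{k_i}.$$

Both expressions are affine in the model, so the suprema may include randomized models.

*Proof.* (a) First let $\nu=M\rho$. The left side is then $G(M):=MV(\rho)-\mathbb EV(\Pi)$.

Let $N$ be the number of points of $\Pi$. Give each point an independent $\mathrm{Poisson}(1)$ multiplicity, and let $K$ be the total multiplicity. Run $A$ on these $K$ points in random order, and call the output $\hat w$. Given $\Pi$ with $N\ge1$, we have $K\sim\mathrm{Poisson}(N)$. Given $K$ as well, the input is i.i.d. from $\Pi/N$.

By (1), $\varepsilon(K+1)\le\varepsilon(M)\sqrt{1+M/(K+1)}$. Also $\mathbb E[1/(K+1)\mid N]\le1/N$. Assumption 2.2 and Jensen's inequality give
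$$\mathbb E\big[\Pi[\hat w]\,\big|\,\Pi\big]\le V(\Pi)+\varepsilon(M)\sqrt{N(N+M)},$$
which also holds when $N=0$. The square root is concave in $N$, so
$$\mathbb E\,\Pi[\hat w]\le\mathbb EV(\Pi)+\sqrt2M\varepsilon(M).\tag{5}$$

Split $\Pi=\Pi_0+\Pi_1$ into the points of zero and of positive multiplicity, and put $\beta=1-1/e$. By Poisson marking, $\Pi_0$ and $\Pi_1$ are Poisson processes with intensities $(1-\beta)M\rho$ and $\beta M\rho$, and $\Pi_0$ is independent of $\hat w$. Since $\hat w\in\mathcal W$,
$$\mathbb E\,\Pi[\hat w]\ge(1-\beta)MV(\rho)+\mathbb EV(\Pi_1).\tag{6}$$

Together, (5) and (6) give $G(M)\le G(\beta M)+\sqrt2M\varepsilon(M)$. We iterate this, using $G(x)\le x$ and (1):
$$G(M)\le\sqrt2M\varepsilon(M)\sum_{j\ge0}\beta^{j/2}\le7M\varepsilon(M).$$

For general $\nu$, add an independent Poisson process of intensity $M\rho-\nu$. By Jensen's inequality, replacing the added process by its mean can only decrease the expected supremum.

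(b) Realize a Poisson process of intensity $\sum_ik_iP_i$ by taking the first $K_i\sim\mathrm{Poisson}(k_i)$ terms of each sequence $z_{i1},z_{i2},\dots$. The suprema in (a) and (b) then differ by at most $\sum_i|K_i-k_i|$, and $\mathbb E|K_i-k_i|\le\sqrt{k_i}$. ∎

### D.2 Proof of Lemma 3.1

For $x\in\mathbb R^{\mathcal H}$, let $F(x)=\ln\sum_\mu e^{x_\mu}$. Let $\sigma_x^2(y)$ be the variance of the coordinates of $y$ under the distribution proportional to $e^{x_\mu}$. This is a positive semidefinite quadratic form in $y$. Taylor's formula gives
$$T_x(y):=F(x+y)-F(x)-\langle\nabla F(x),y\rangle=\int_0^1(1-u)\,\sigma^2_{x+uy}(y)\,du\ge0 .$$

If $\|y\|_\infty\le1$, the distributions at $x+uy$ and at $x$ agree within a factor $e^{2u}$. So do the variances, because a variance is a minimum of second moments. The integrals of $(1-u)e^{-2u}$ and $(1-u)e^{2u}$ over $[0,1]$ are $(1+e^{-2})/4$ and $(e^2-3)/4$. Hence
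$$\tfrac14\sigma_x^2(y)\le T_x(y)\le\tfrac{11}{10}\sigma_x^2(y)\qquad\text{if }\|y\|_\infty\le1.\tag{7}$$

Set $\lambda=\theta/6$ and $p=\theta\lambda\le1/6$. Let $\Pi_j$ be Poisson processes of intensities $p\rho_j$, independent of each other and of the samples. Put $Y_j(\mu)=(p\rho_j-\Pi_j)[\mu]$. Both $X_j$ and $Y_j$ are centered random vectors in $\mathbb R^{\mathcal H}$.

With probability $pe^{-p}$, the process $\Pi_j$ has exactly one point. Given this event, $\|Y_j\|_\infty\le1$, and $Y_j$ is distributed as $X_j$ plus a constant vector. Adding a constant to a centered vector cannot decrease the mean of $\sigma_x^2$. Using $T_x\ge0$ and (7),
$$\mathbb ET_x(Y_j)\ge\frac{pe^{-p}}4\,\mathbb E\sigma_x^2(X_j)\ge\frac{11}{10}\lambda^2\,\mathbb E\sigma_x^2(X_j)\ge\mathbb ET_x(\lambda X_j).$$
The middle step holds because $e^{-1/6}/24\ge11/360$.

Thus $\mathbb EF(x+\lambda X_j)\le\mathbb EF(x+Y_j)$ for every $x$. Replacing the summands one at a time gives
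$$\mathbb EF\Big(\lambda\sum_jX_j-pMe_\rho\Big)\le\mathbb EF\Big(\sum_jY_j-pMe_\rho\Big)\le7pM\varepsilon(pM)+\ln|\mathcal H|.$$
The last step uses $F(x)\le\max_\mu x_\mu+\ln|\mathcal H|$ and Lemma D.2(a), since $\sum_j\Pi_j$ has intensity at most $pM\rho$.

Finally, use $F(x)\ge\max_\mu x_\mu$ and divide by $\lambda$. By (1), $7\varepsilon(pM)\le7\sqrt6\,\varepsilon(\theta^2M)\le18\varepsilon(\theta^2M)$, which gives the claim. ∎

### D.3 Proof of Theorem 3.2

Let $\hat\rho$ be the empirical distribution, and put
$$\Xi=\max_w\{\rho[w]-\hat\rho[w]-\tfrac12e_\rho(w)\}.$$
Lemma 3.1 with $M=n$ and $\theta=1/2$ gives $\mathbb E\Xi\le18\varepsilon(n)+12L/n$. Let $w^*$ minimize $\rho[w]$. Since $\hat\rho[\hat w]\le\hat\rho[w^*]$,
$$\tfrac12e_\rho(\hat w)\le\Xi+\hat\rho[w^*]-\rho[w^*].$$
Taking expectations proves the first claim. For the second, apply Lemma D.1 to $n\Xi$ and to $n\hat\rho[w^*]$, each with failure probability $\delta/2$. ∎

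### D.4 Proof of Lemma 3.4

**Step 1: reference mixtures.** Call a pair $(l,B)$, with $l\in[l_0]$ and $\emptyset\ne B\subseteq[m]$, *admissible* if some $q\in Q$ has $q_i\ge2^{-l}$ for all $i\in B$. Let $q^{l,B}$ minimize the continuous function $D$ over the compact set of such $q$. This choice does not depend on the samples.

**Step 2: one admissible pair.** Put $\rho=P_{q^{l,B}}$, $M=2^ln$ and $\theta=2^{-l/2}/10$. Then $\sum_{i\in B}P_i\le2^l\rho$. Let $J_i$ be the set of indices that $J$ lists in group $i$, and write $X_{ij}(\mu)=R_i(\mu)-\ell(\mu;z_{ij})$. Define
$$\Xi_1=\sup_w\Big\{\sum_{i\in B}\sum_{j\in J_i}X_{ij}(w)-2^lk\,e_\rho(w)\Big\},$$
$$\Xi_2=\max_\phi\Big\{\sum_{i\in B}\sum_{j\notin J_i}X_{ij}(\mu^J_\phi)-\theta Me_\rho(\mu^J_\phi)\Big\}.$$

If $k=0$, then $\Xi_1=0$. Otherwise $2^lk\ge k+1$, and Lemma D.2(b) applies given $J$. In both cases,
$$\mathbb E[\Xi_1\mid J]\le a_1:=7\cdot2^lk\,\varepsilon(k+1)+|B|\sqrt k.$$
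Given $J$ and the samples that it indexes, the family $\{\mu_\phi^J\}$ is fixed. By Lemma 3.1 and (1), the conditional mean of $\Xi_2$ is at most
$$a_2:=2^{l/2}\big(18n\varepsilon(n)+60L\big).$$

Under these conditionings, Lemma D.1 gives $\mathbb Ee^{\lambda(\Xi_h-a_h)}\le e^{\lambda^2n|B|/8}$ for $h=1,2$ and $\lambda\ge0$. By Jensen's inequality, the same bound holds with $\mathbb E_J\Xi_h$ in place of $\Xi_h$. So, with probability at least $1-\delta'$,
$$\mathbb E_J[\Xi_1+\Xi_2]\le a_1+a_2+\sqrt{2n|B|\ln(2/\delta')}.$$

For every $\phi$ and $J$,
$$\sum_{i\in B}\sum_{j\le n}X_{ij}(\mu^J_\phi)\le(2^lk+\theta M)\,e_\rho(\mu^J_\phi)+\Xi_1+\Xi_2.$$
Average over $J$, take convex combinations over $\phi$, and divide by $2^ln$. On the event above, every $\mu$ in the convex hull satisfies
$$\begin{aligned}2^{-l}\sum_{i\in B}\big(R_i(\mu)-\hat R_i(\mu)\big)\le{}&\Big(\frac{2^{-l/2}}{10}+\frac kn\Big)e_\rho(\mu)+2^{-l/2}\Big(18\varepsilon(n)+\frac{60L}n\Big)\\&+\frac{7k}n\varepsilon(k+1)+2^{-l}\,\frac{|B|+\sqrt{2|B|\ln(2/\delta')}}{\sqrt n}.\end{aligned}\tag{8}$$

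**Step 3: union bound.** Choose $\delta'=\delta\,2^{-l}(2m)^{-|B|}$. These numbers sum to a value below $\delta$, because $\sum_{B\ne\emptyset}(2m)^{-|B|}\le e^{1/2}-1$. From now on, assume that (8) holds for all admissible pairs. With this choice,
$$\sqrt{2|B|\ln(2/\delta')}\le|B|\sqrt{2\ln(4m/\delta)}+\sqrt{2l|B|}.$$

**Step 4: binary expansion.** Fix any $q\in Q$ and any $\mu$ in the convex hull. Expanding the coordinates of $q$ in binary gives sets $B_l$ such that
$$q=\sum_{l\ge1}2^{-l}\mathbf 1_{B_l},\qquad\sum_{l\ge1}2^{-l}|B_l|=1.$$
Here we write $1=0.111\ldots$. The digits $l>l_0$ carry total mass at most $m2^{-l_0}\le1/n$.

For $l\le l_0$ with $B_l\ne\emptyset$, the vector $q$ itself shows that $(l,B_l)$ is admissible and that $D(q^{l,B_l})\le D(q)$. By (4),
$$e_{P_{q^{l,B_l}}}(\mu)\le\mathcal E(\mu)+2D(q).$$

We now sum (8) over these $l$, using three estimates:

- $\sum_{l\ge1}2^{-l/2}=1+\sqrt2$;
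- $(1+\sqrt2)/10+kl_0/n\le1/2$;
- $\sum_l2^{-l}\sqrt{2l|B_l|}\le2$, by Cauchy–Schwarz.

Adding $1/n$ for the omitted digits, we obtain
$$\langle q,R(\mu)-\hat R(\mu)\rangle\le\tfrac12\mathcal E(\mu)+D(q)+\Gamma.$$
Consequently,
$$\langle q,b+R(\mu)\rangle-v-D(q)\le\Psi(\hat R(\mu))-v+\tfrac12\mathcal E(\mu)+\Gamma.$$
By (4), the maximum of the left side over $q\in Q$ is $\mathcal E(\mu)$. Rearranging proves the lemma. ∎

### D.5 Proof of Theorems 3.5 and 3.6

**Telescoping.** The function $\Psi_s$ has the form (2), with offset $2^{s-1}(b+c_{s-1})$. Let $v_s$ be its optimal value, and let $\mathcal E_s$ be the repair cost of $\mu_s$ with respect to it. Put
$$\zeta_s=\|\tilde R^s(\mu_s)-R(\mu_s)\|_\infty,\qquad\Phi_s=\inf_\mu\Psi\big(c_s+2^{-s}R(\mu)\big).$$
Then $\Phi_0=v$ and $\Phi_{s-1}=2^{1-s}v_s$. By (3) and the Lipschitz property of $\Psi$,
$$\Phi_s\le2^{1-s}\big(v_s+\tfrac12\mathcal E_s\big)+2^{-s}\zeta_s=\Phi_{s-1}+2^{-s}(\mathcal E_s+\zeta_s).$$
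Monotonicity gives $\Psi(c_S)\le\Phi_S$. Moreover, $\|R(\bar\mu)-c_S\|_\infty\le\sum_s2^{-s}\zeta_s+2^{-S}$. Therefore
$$\mathrm{err}(\bar\mu)\le\sum_{s=1}^S2^{-s}(\mathcal E_s+2\zeta_s)+n^{-1/2}.\tag{9}$$

For $n\ge16$ and $s\le S$, we have $2^{-s/2}n/5\ge n^{3/4}/(5\sqrt2)\ge1$. Hence $n_s\ge2^{-s/2}n/10$.

**One stage.** Condition on the earlier stages, which fixes $\Psi_s$. Let $\gamma_s$ be the amount by which restricting to $\mathrm{conv}(\mathcal H_s)$ increases the infimum of $\Psi_s(\hat R^s(\cdot))$. Put
$$\tau_s=\sqrt{(\ln(m/\delta)+s)/n_s}.$$
We give failure probability $2^{-s}\delta/3$ to each of three statements.

1. Hoeffding's inequality on the second batch gives $\zeta_s=O(\tau_s)$.
2. Hoeffding's inequality on the first batch, for a fixed randomized model that is $n_s^{-1/2}$-optimal for $\Psi_s(R(\cdot))$, gives $\Psi_s(\hat R^s(\mu_s))\le v_s+\gamma_s+O(\tau_s)$.
3. Lemma 3.4 holds on the first batch, with error term $\Gamma_s$. Its conditions are checked below.

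Thus, with probability at least $1-\delta$, for all $s$,
$$\mathcal E_s+2\zeta_s=O(\gamma_s+\Gamma_s+\tau_s).\tag{10}$$
Note also that $\sum_s2^{-s}\tau_s=O(\sqrt{\ln(m/\delta)/n})$.

**Theorem 3.5.** The family $\mathcal W$ is $0$-local, and $\gamma_s=0$. By (1),
$$\Gamma_s=O\big(2^{s/4}\varepsilon(n)+2^{s/2}L/n+\tau_s\big).$$
Substituting into (10) and (9) and summing the geometric series proves the theorem.

**Theorem 3.6.** Let $k_s=\lfloor2^{-s/2}k\rfloor$. Let $J$ list $k_s$ independent uniform indices in each group. Let $\mu_\kappa^J$ be the law of the output of $A$ on a random ordering of the first $\kappa_i$ listed samples of each group $i$. Then $\mu_\kappa=\mathbb E_J\mu_\kappa^J$, so $\mathcal H_s$ is $k_s$-local.

The bound on $k$ ensures that $4k_s\lceil\log_2(mn_s)\rceil\le n_s$. Counting the vectors $\kappa$ gives
$$\ln|\mathcal H_s|\le L':=\min\{m\ln(k+1),\,k\ln m\}.$$

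It remains to bound $\gamma_s$. Fix $q\in Q$, and let $\hat P_q$ be the $q$-mixture of the empirical distributions of the first batch. If $\kappa\sim\mathrm{Multinomial}(k_s,q)$, the input of $A$ is an i.i.d. sample from $\hat P_q$. By Assumption 2.2, some $\kappa$ satisfies
$$\hat P_q[\mu_\kappa]\le V(\hat P_q)+\varepsilon(k_s+1).$$
The minimax theorem then yields
$$\min_{\mu\in\mathrm{conv}(\mathcal H_s)}\Psi_s(\hat R^s(\mu))\le\inf_\mu\Psi_s(\hat R^s(\mu))+\varepsilon(k_s+1),$$
that is, $\gamma_s\le\varepsilon(k_s+1)$.

Since $k_s+1\ge2^{-s/2}(k+1)/2$ and $n\ge k+1$, inequality (1) gives
$$\gamma_s+\Gamma_s=O\big(2^{s/4}\varepsilon(k+1)+2^{s/2}L'/n+\tau_s\big).$$
Substituting into (10) and (9) completes the proof. ∎

### D.6 Proof of Corollaries 3.7 and 3.8

For Corollary 3.7, the cyclic order is fixed and each sample is fresh when drawn. The samples therefore form an independent array, and the budgets affect only when its entries are revealed. Apply Theorem 3.5 with $n=2^j$ and failure probability $\delta/j^2$ for every $j\ge4$. The output in round $t$ uses some $n\ge N_t/2$, so (1) gives the claim.

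For Corollary 3.8, let $\hat P_i$ be the empirical distribution of the first $n$ samples of group $i$. Lemma D.2(b), with $\rho=P_i$ and $M=n$, gives
$$0\le V(P_i)-\mathbb EV(\hat P_i)\le7\varepsilon(n)+n^{-1/2}.$$
By Lemma D.1, with probability at least $1-\delta/2$,
$$\max_i|V(\hat P_i)-V(P_i)|=O\big(\varepsilon(n)+\sqrt{\ln(m/\delta)/n}\big).$$
Run Algorithm 1 on the remaining samples with $b_i=-V(\hat P_i)$, and apply the theorems with failure probability $\delta/2$. Using the estimated offsets increases the error by at most twice the last display. ∎

### D.7 Proof of Proposition 4.1

Let $\mathcal W=\{0,\dots,K\}$, and let the sample space be $\{z_*\}\cup\{0,1\}^K$. Set $\ell(w;z_*)=\frac12+\frac1n\mathbb I[w=0]$. For $z\in\{0,1\}^K$, set $\ell(0;z)=0$ and $\ell(w;z)=z_w$ for $w\ge1$. The rule that always returns $0$ satisfies Assumption 2.2 with $\varepsilon\equiv1/n$.

Let $P_1$ be the point mass at $z_*$. Let $P_2$ have independent $\mathrm{Bernoulli}(\frac12+\gamma)$ coordinates, where $\gamma=\frac14\sqrt{\ln K/n}\le\frac14$. Model $0$ shows that $v\le\frac12+\frac1n$.

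For $w\ge1$, let $p$ be the probability that $\hat R_2(w)\le\frac12$. Under fair coins this event has probability at least $1/2$. The data processing inequality for relative entropy gives
$$\tfrac12\ln(1/p)-\ln2\le-\tfrac n2\ln(1-4\gamma^2)\le4n\gamma^2.$$
Hence $p\ge1/(4\sqrt K)\ge1/K$. The $K$ events are independent, so with probability at least $1-1/e$ one of them occurs.

In that case the empirical minimax value is $\frac12$. Every empirical minimizer then gives zero mass to model $0$, and so has $R_2=\frac12+\gamma$. ∎

### D.8 Proof of Proposition 4.2

For the first claim, let all groups except the first be the point mass at $z_0$. The GDRO error then equals the excess risk on the first group.

For the second claim, let $\mathcal W=\{0,1\}$, $z=(a,y)\in\{0,1\}^2$ and $\ell(w;z)=y\,\mathbb I[w=a]$. Half of the groups have $a=0$ and the others have $a=1$. Under the null instance, $y$ is a fair coin in every group. For some side $a$, the algorithm gives mass at least $1/2$ to model $a$ with null probability at least $1/2$.

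Choose a uniformly random group on that side and raise the mean of its $y$ to $\frac12+\gamma$, where $\gamma=\frac12\sqrt{\ln(1+m/8)/n}$. The $\chi^2$-divergence of the resulting law of the data from the null is
$$\frac2m\big((1+4\gamma^2)^n-1\big)\le\frac14 .$$
The total variation distance is therefore at most $1/4$. So, for some choice of the group, model $a$ receives mass at least $1/2$ with probability at least $1/4$.

On this event, the worst-group risk is at least $\frac14+\frac\gamma2$. Giving mass $1/(2+2\gamma)$ to model $a$ shows that
$$v\le\frac{1+2\gamma}{4(1+\gamma)}\le\frac14+\frac\gamma4 .$$
The error is thus at least $\gamma/4$. ∎
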